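# How Much Robustness Can a Word-Level Information Bottleneck Buy? A Sharp Logarithmic Law for $k$-Word Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoBERT defends language models by limiting the information that each embedding keeps about its word, and supports this with a bound on the gap between benign and adversarial performance. We determine the asymptotically best guarantees of this kind against attacks that replace at most $k$ words. Our results cover all encoders, deterministic or stochastic, that process words independently.

Suppose that the number of labels is fixed, the features carry $R$ nats about a benign sentence, and each feature carries at most $\iota$ nats about its word. As $k\iota\to0$, some randomized classifier has worst-case $k$-word error within
$$(1+o(1))\,\frac{R+O(1)}{\log(1/(k\iota))}$$
of the benign Bayes error of the features. If the adversarial features are compressed too, corresponding bounds hold for the accuracy drop of every classification head and for InfoBERT's information gap. Gaussian word embeddings attain all three bounds, including their leading constants.

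For shift-invariant data and large $R$, the fraction of words that can be guaranteed replaceable at a small fixed excess error $\delta$ is therefore $\exp(-(1+o(1))R/\delta)$. We also give a task with $n$-word sentences on which, for small penalty weights, maximizers of InfoBERT's localized objective keep at most $\frac12\log n+O(1)$ nats, are accurate, and fail after one synonym substitution.

## 1 Introduction

The information bottleneck (IB) principle asks for features $T$ that predict a label $Y$ while retaining little information about the input $X$ (Tishby et al., 1999). Models trained in this way have been reported to resist adversarial examples (Alemi et al., 2017; Fischer & Alemi, 2020), although stronger attacks have put some of that evidence in doubt (Korshunova et al., 2021). The question matters for text, where a few substituted words can change a prediction (Jin et al., 2020).

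InfoBERT (Wang et al., 2021) places the bottleneck on individual words. Its localized objective is
$$\mathcal L_{\rm LIB}=I(Y;T)-n\beta\sum_{i=1}^n I(X_i;T_i).\tag{1}$$
Theorem 3.2 of that paper bounds $|I(Y;T)-I(Y;T')|$, where $T'$ encodes an adversarial sentence $X'$, in terms of $I(X_i;T_i)$ and $I(X_i';T_i')$. The bound involves the size of the feature support and the reciprocal of the smallest sentence probability. It also has an additive term that compression does not reduce.

Data processing gives the simpler bound $\max\{I(X;T),I(X';T')\}$, but this tends to zero only if the features stop predicting the label. Neither bound says whether compression protects a model that stays accurate.

We show that it can, and we identify the exchange rate. Erasing $k$ low-information features barely changes a posterior if their positions are chosen independently of the features. An attacker can choose better positions, but a successful choice must then be visible in the features, at a cost of about $\log(1/(k\iota))$ nats per success. A budget of $R$ nats pays for this on a fraction of about $R/\log(1/(k\iota))$ of sentences.

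We make three contributions. (i) We derive a certified radius from benign information alone, with no dependence on vocabulary size or word frequencies (Theorem 3.1). (ii) We bound the accuracy drop and the information gap under $k$-word attacks when benign and adversarial features are both compressed (Theorem 3.2). (iii) We construct matching examples, which give the exact limits of all three guarantees (Corollary 4.2), and show that failure can occur at the optimum of Eq. (1) (Theorem 4.3).

## 2 Related Work

**Textual Adversarial Attacks and Defenses.** Interval bound propagation certifies particular architectures against synonym substitution (Jia et al., 2019). Randomized smoothing certifies against sparse changes by comparing the distributions of noisy inputs (Levine & Feizi, 2020), and Chen et al. (2026) give black-box tight certificates for token-level noise. Smoothing needs the noisy versions of neighboring inputs to overlap. We assume only that average informations are small, which allows deterministic encoders and rare words with arbitrary embeddings. In exchange, our guarantees concern population error.

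**Representation Learning.** InfoBERT's bound is the closest earlier result. Its proof resembles the IB generalization analysis of Shamir et al. (2010). It restricts how far each embedding moves, whereas we restrict how many words change. Our label-preserving attacks obey both restrictions. Zhang et al. (2022) move the bottleneck to the output of BERT and evaluate it empirically. Pensia et al. (2020) obtain robustness from an additional Fisher information penalty. We know of no earlier result giving the sharp dependence of robustness on the information budget and the number of replaced words.

**Techniques.** Lemma A.1 is a Shearer-type inequality (see Madiman & Tetali, 2010). Lemma A.2 is a standard change of measure, of the kind used by Bassily et al. (2018). We also borrow posterior resampling, as used in the proof of the spread lemma by Mossel et al. (2022), and the minimax treatment of randomized classifiers (Meunier et al., 2021). Our examples combine the detection of a hidden Gaussian block (Addario-Berry et al., 2010) with the idea of pairing a cheap fragile feature with an expensive robust one (Nakkiran, 2019).

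## 3 Limits of the Word-Level Bottleneck

We begin with the threat model. A sentence $X=[X_1;\dots;X_n]$ over a finite vocabulary and a label $Y\in\{0,\dots,q-1\}$, $q\ge2$, have an arbitrary joint law. We call the data *shift-invariant* if this law is unchanged by cyclic shifts of the positions.

**Definition 3.1** ($k$-Word Attacks). A $k$-word attack is a random sentence $X'$, jointly distributed with $(X,Y)$, such that $S=\{i:X_i\ne X_i'\}$ always has at most $k$ elements. The optimal robust error is
$$\mathrm{err}^*_k=\min_{\mathcal F}\ \mathbb E\max_{x':\,d_H(x',X)\le k}\ \Pr_{\mathcal F}[\mathcal F(x')\ne Y],$$
where $d_H$ is Hamming distance and $\mathcal F$ ranges over randomized classifiers of sentences.

The attacker may know the model, the sentence and the label. It does not see the model's internal randomness.

A *word-level encoder* consists of Markov kernels $K_1,\dots,K_n$ into standard Borel spaces. It draws the features $T_i\sim K_i(\cdot\mid X_i)$ with independent noise, and produces $T'$ from $X'$ in the same way. Deterministic and Gaussian embeddings are special cases. Write
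$$R=I(X;T),\qquad R_{\rm loc}=\sum_i I(X_i;T_i),\qquad \iota=\max_i I(X_i;T_i),$$
and let $R'$, $R'_{\rm loc}$ and $\iota'$ be the same quantities for $(X',T')$. The standard inequality $R\le R_{\rm loc}$ means that all our upper bounds also hold with the localized sums.

A *head* $g$ maps features to labels, possibly at random. Its benign and adversarial accuracies are $\mathrm{acc}(g)=\Pr[g(T)=Y]$ and $\mathrm{acc}'(g)=\Pr[g(T')=Y]$. The least benign error of any head is $\mathrm{err}(T)$.

Logarithms are natural, $h$ is binary entropy, and TV is total variation distance. For $\Lambda\ge22$ put
$$\ell(\Lambda)=\Lambda-7\log\Lambda>0.$$
Fano's function is $\Phi_q(d)=h(d)+d\log(q-1)$ for $0\le d\le1-1/q$, and $\Phi_q(d)=\log q$ for larger $d$.

### 3.1 A Certified Radius from Benign Information

**Theorem 3.1** (Certified Radius). *Let $\Lambda\ge22$. Suppose that a word-level encoder satisfies either*

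1. *$k\iota\le e^{-\Lambda}$, or*
2. *$kR/n\le e^{-\Lambda}$, with shift-invariant data.*

*Then*
$$\mathrm{err}^*_k\le \mathrm{err}(T)+\frac{R+\log q+3}{\ell(\Lambda)}.\tag{2}$$

The proof builds a defense against each fixed attack. Given the attacked sentence, the defender samples plausible benign features from their posterior, discarding samples that reveal too much about their sentence. The sampled and true features agree outside at most $2k$ positions. A change of measure shows that these positions rarely matter, provided that the true features do not reveal too much either. The minimax theorem then gives one classifier for all attacks. Complete proofs are in Appendix A.

The theorem uses no adversarial data and permits arbitrary replacement words. It asserts that a robust classifier of sentences exists. That classifier may differ from the trained model, and we do not claim that it is efficient.

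### 3.2 The Adversarial Robustness Bound

To control the trained model itself, we also charge for adversarial information, as InfoBERT does. Let $\bar X$ equal $X$ or $X'$ according to an independent fair coin, and let $\bar T$ be its encoding. Put $\bar\iota=\max_i I(\bar X_i;\bar T_i)$. This is the per-word information on an equal mixture of benign and adversarial data.

**Theorem 3.2** (Robustness Bound for $k$-Word Attacks). *Fix a word-level encoder, a $k$-word attack and $\Lambda\ge22$. Let*
$$\Delta=\frac{R+R'+2\log q+4}{\ell(\Lambda)}.$$

*(a) If $k\bar\iota\le e^{-\Lambda}$, then every head satisfies $|\mathrm{acc}(g)-\mathrm{acc}'(g)|\le\Delta$.*

*(b) If $k\max\{\iota,\iota'\}\le e^{-\Lambda}$, then*
$$|I(Y;T)-I(Y;T')|\le\Phi_q(\Delta)+1/\Lambda.$$

The proof studies the posterior probability that a labeled feature vector is benign. Erasing the attacked positions seldom changes this probability by much. After the erasure, the benign and adversarial features coincide, so no test separates them well.

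With the localized sums in place of $R$ and $R'$, part (b) uses only $k$, $q$ and the word-level informations in InfoBERT's theorem. For example, suppose that $k$ and $q$ are fixed and $\iota,\iota'=o((\log n)/n)$. Then the gap tends to zero as $n\to\infty$, even though the total information may diverge.

## 4 Matching Constructions

A single family of tasks shows that the bounds of Section 3 cannot be improved to first order.

### 4.1 Setup

**Data.** Fix $p,p'\ge0$ with $p+p'\le1$, and integers $m\ge3$ and $k\ge1$. Let $n=km$. The residue classes modulo $m$ divide the positions into $m$ *blocks* of size $k$. A word is a pair $X_i=(M_i,C_i)\in\mathbb Z_q^2$, consisting of a *meaning* and a *style*. Words with the same meaning are synonyms.

Let $Y=0$ with probability $1-p$, and otherwise let $Y$ be uniform on the nonzero labels. Draw the meanings uniformly subject to $\sum_iM_i=Y$ in $\mathbb Z_q$. This sum is the oracle label of a sentence. Independently choose a uniform block $J$. Set $C_i=Y$ on $J$ and $C_i=0$ elsewhere. The data are shift-invariant.

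**Attack.** If $Y\ne0$, put $Y'=0$. If $Y=0$, put $Y'=1$ with probability $p'/(1-p)$, and $Y'=0$ otherwise. The attack sets the styles on $J$ to $Y'$. It makes at most $k$ synonym substitutions and preserves the oracle label.

**Encoders.** Let $e_0=0$ and let $e_1,\dots,e_{q-1}$ be the standard basis of $\mathbb R^{q-1}$. Put
$$\mu=\sqrt{2\log(qm)}+2\sqrt{2\log\log m},\qquad A_m=\mu^2/2.$$
For fixed $q$ we have $A_m=(1+o(1))\log m$. The *Gaussian encoder* is
$$T_i=\frac{\mu}{\sqrt k}\,e_{C_i}+\mathcal N(0,I).$$
The *deterministic encoder*, used when $k=1$, is $T_i=\epsilon e_{C_i}$ for any $\epsilon>0$.

The attack moves a deterministic embedding by at most $\epsilon$. The same holds for the Gaussian means, at unit noise, once $k\ge\mu^2/\epsilon^2$.

### 4.2 Results

**Theorem 4.1** (Lower Bounds). *The Gaussian encoder satisfies*
$$R_{\rm loc}\le pA_m,\qquad R'_{\rm loc}\le p'A_m,\qquad k\max\{\iota,\iota',\bar\iota\}\le A_m/m.$$
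*With $\xi=2/\log m$, some head has benign error at most $\xi$ and adversarial error at least $p+p'-\xi$. If $p'=0$ and $p\le1-1/q$, then also*
$$I(Y;T)-I(Y;T')\ge\Phi_q(p)-\Phi_q(\xi),\qquad \mathrm{err}^*_k\ge p.$$
*For $k=1$, the deterministic encoder gives the same error and gap bounds with $\xi=0$. Its three information bounds are $p\log m+\log(eq)$, $p'\log m+\log(eq)$ and $\log(eqm)/m$.*

The bound on $\mathrm{err}^*_k$ uses a second attack, which also changes a meaning. Some such change is unavoidable, since the oracle itself resists every label-preserving attack.

**Corollary 4.2** (Exact Limits). *Fix $q\ge2$.*

*(a) Fix $r>0$. Take the supremum of each quantity below over all $n$, $k$, vocabularies, data distributions, word-level encoders, $k$-word attacks and heads that meet the constraints. As $\Lambda\to\infty$, it converges to the stated limit.*

| Quantity | Total information | Per-word information | Limit |
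|---|---|---|---|
| $\mathrm{err}^*_k-\mathrm{err}(T)$ | $R\le r\Lambda$ | $k\iota\le e^{-\Lambda}$ | $\min\{r,1-1/q\}$ |
| $\mathrm{acc}(g)-\mathrm{acc}'(g)$ | $R+R'\le r\Lambda$ | $k\bar\iota\le e^{-\Lambda}$ | $\min\{r,1\}$ |
| $\lvert I(Y;T)-I(Y;T')\rvert$ | $R+R'\le r\Lambda$ | $k\max\{\iota,\iota'\}\le e^{-\Lambda}$ | $\Phi_q(r)$ |

*The limits are unchanged if $R_{\rm loc},R'_{\rm loc}$ replace $R,R'$. They are attained by Gaussian embeddings for every prescribed $k\ge1$, and by deterministic embeddings for $k=1$.*

*(b) Fix $0<\delta<1-1/q$. Let $\rho^*(R_0)$ be the supremum of all $\rho$ such that $\mathrm{err}^*_k\le\mathrm{err}(T)+\delta$ for all shift-invariant data, all word-level encoders with $R\le R_0$, and all $k\le\rho n$. As $R_0\to\infty$,*
$$\rho^*(R_0)=\exp\big(-(1+o(1))R_0/\delta\big).$$

On shift-invariant data, a constant information budget thus protects a constant fraction of the words, however long the sentence is. To first order, the guarantee falls below a single word when the budget reaches $\delta\log n$ nats per sentence.

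Both total information terms in Theorem 3.2(a) are needed, as the choices $p=0$ and $p'=0$ show. The word-level structure is needed too. In our tasks, the sentence-level feature $T=Y$ has zero error and carries at most $\log q$ nats, while $\mathrm{err}^*_1$ can equal $1-1/q$ for arbitrarily large $n$.

### 4.3 Analysis of the Localized Objective

One might hope that training avoids the fragile encoders above. On one of these tasks, Eq. (1) selects them.

**Theorem 4.3** (Failure at the Optimum). *Take $q=2$, $k=1$, $p=p'=1/2$ and $n\ge40$ in Section 4.1.*

*(a) For every word-level encoder with $R_{\rm loc}\le(n-1)/12$ and every head,*
$$\mathrm{acc}(g)+\mathrm{acc}'(g)\le1+2^{1-n}.$$

*(b) Let $\beta>0$. Suppose that a word-level encoder scores at least as well in Eq. (1) as the deterministic encoder, as any global maximizer does. Then $R_{\rm loc}=R'_{\rm loc}\le\frac12\log(2en)$, and its Bayes head satisfies*
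$$\mathrm{acc}(g)\ge1-\tfrac{n\beta}2\log(2en),\qquad \mathrm{acc}'(g)\le\tfrac{n\beta}2\log(2en)+2^{1-n}.$$

If the penalty weight $n\beta$ is $o(1/\log n)$, benign accuracy tends to one and adversarial accuracy tends to zero. At $n=128$, InfoBERT's maximum sequence length for natural language inference, the information in part (b) is below $3.3$ nats per sentence, or $0.026$ nats per word on average.

The encoder $T_i=M_i$ permits perfect accuracy both with and without this attack, but it costs $n\log2$ nats. Part (a) does not depend on how a model was obtained. It therefore also covers compressed models trained adversarially or with InfoBERT's anchored feature regularizer.

## 5 Conclusion

We have determined, to first order, what a word-level information bottleneck guarantees against $k$-word attacks. When $k\iota$ is small, the governing quantity is the total information divided by $\log(1/(k\iota))$. This gives compression a rigorous role for accurate models and shows that no better leading term is possible under the same constraints.

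Our upper bounds are informative only when $k\iota$, or $kR/n$ for shift-invariant data, is very small. The counterexample of Theorem 4.3 already applies at ordinary sentence lengths. All results are worst-case over data distributions, so they do not contradict InfoBERT's empirical gains. They show that explaining those gains requires more than small mutual information.

## References

- L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 2010.
- A. Alemi, I. Fischer, J. Dillon, K. Murphy. Deep variational information bottleneck. *ICLR*, 2017.
- M. Alhejji, G. Smith. A tight uniform continuity bound for equivocation. *ISIT*, 2020. arXiv:1909.00787.
- R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. *ALT*, 2018.
- H. Chen, Z. Wei, Y. Huang, Y. Dong, J. Zhu. Towards the worst-case robustness of large language models. *TMLR*, 2026. arXiv:2501.19040.
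- I. Fischer, A. Alemi. CEB improves model robustness. 2020. arXiv:2002.05380.
- R. Jia, A. Raghunathan, K. Göksel, P. Liang. Certified robustness to adversarial word substitutions. *EMNLP*, 2019.
- D. Jin, Z. Jin, J. T. Zhou, P. Szolovits. Is BERT really robust? *AAAI*, 2020.
- I. Korshunova, D. Stutz, A. Alemi, O. Wiles, S. Gowal. A closer look at the adversarial robustness of information bottleneck models. 2021. arXiv:2107.05712.
- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
- M. Madiman, P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 2010.
- L. Meunier, M. Scetbon, R. Pinot, J. Atif, Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. *ICML*, 2021.
- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
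- P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv preprint, 2019.
- A. Pensia, V. Jog, P.-L. Loh. Extracting robust and accurate features via a robust information bottleneck. *IEEE JSAIT*, 2020. arXiv:1910.06893.
- O. Shamir, S. Sabato, N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 2010.
- N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton*, 1999.
- B. Wang, S. Wang, Y. Cheng, Z. Gan, R. Jia, B. Li, J. Liu. InfoBERT: Improving robustness of language models from an information theoretic perspective. *ICLR*, 2021. arXiv:2010.02329.
- C. Zhang, X. Zhou, Y. Wan, X. Zheng, K.-W. Chang, C.-J. Hsieh. Improving the adversarial robustness of NLP models by information bottleneck. 2022. arXiv:2206.05511.

## A Appendix: Proofs

We couple the two encodings as follows. Given $(X,X',Y)$, the pairs $(T_i,T_i')$ are independent across positions. For $i\notin S$ we set $T_i'=T_i$, and for $i\in S$ we draw the two features independently. The conditional laws of $T$ and $T'$ are then $\bigotimes_iK_i(\cdot\mid X_i)$ and $\bigotimes_iK_i(\cdot\mid X_i')$, as required.

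Throughout, write
$$\rho_i=\Pr[i\in S],\qquad L=\ell(\Lambda),\qquad \eta=\Lambda^{-2}.$$
Thus $\sum_i\rho_i\le k$, $0<L\le\Lambda$ and $e^L=e^\Lambda\Lambda^{-7}$.

### A.1 Two Lemmas

**Lemma A.1** (Erasing a Fixed Set). *Let $Z$ take finitely many values, and let $T_1,\dots,T_n$ be conditionally independent given $Z$. Let $W$ and $O$ be functions of $Z$, and put*
$$a_i=I(Z;T_i\mid O,T_1,\dots,T_{i-1}).$$
*Then $a_i\le I(Z;T_i)$ and $\sum_ia_i\le I(Z;T)$. If $\pi_s$ denotes the conditional law of $W$ given $(O,T_{s^c})$, then for every $s\subseteq\{1,\dots,n\}$,*
$$2\,\mathbb E\,\mathrm{TV}(\pi_\emptyset,\pi_s)^2\le I(W;T_s\mid O,T_{s^c})\le\sum_{i\in s}a_i.\tag{3}$$

*Proof.* For $i\notin A$, the Markov chain $(O,T_A)-Z-T_i$ gives
$$I(Z;T_i\mid O,T_A)=I(Z;T_i)-I(O,T_A;T_i).$$
This is at most $I(Z;T_i)$ and does not increase as $A$ grows. Also $\sum_ia_i=I(Z;T\mid O)\le I(Z;T)$.

The first inequality in (3) is Pinsker's. For the second, replace $W$ by $Z$ and apply the chain rule over $s$ in increasing order. The term for $i$ conditions on $O$ and on a set of features containing $T_1,\dots,T_{i-1}$, so it is at most $a_i$. ∎

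We always fix a version of $\pi_s$ that depends only on $O$ and the coordinates outside $s$.

**Lemma A.2** (Change of Measure). *Let $D-A-U$ be a Markov chain in which $D$ and $A$ take finitely many values. Put $w_a=dP_{U\mid A=a}/dP_U$ and $G=\{w_A(U)\le e^L\}$. For any measurable sets $E_d$,*
$$\Pr[G^c]\le\frac{I(A;U)+1/e}{L},\qquad \Pr[G,\ U\in E_D]\le e^L\sum_d\Pr[D=d]\,P_U(E_d).$$

*Proof.* Since $w\log(1/w)\le1/e$, the negative part of $\log w_A(U)$ has expectation at most $1/e$. Its positive part therefore has expectation at most $I(A;U)+1/e$. Markov's inequality gives the first claim. The second probability equals
$$\sum_{a,d}\Pr[A=a,D=d]\int_{E_d}w_a\,\mathbf 1\{w_a\le e^L\}\,dP_U,$$
and each integral is at most $e^LP_U(E_d)$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: Reduction to one attack.** Randomized classifiers and $k$-word attacks form compact convex sets in finite dimensions, and the error is bilinear. By the minimax theorem, $\mathrm{err}^*_k$ is the maximum over attacks of the Bayes error of predicting $Y$ from $X'$. Fix a maximizing attack.

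Apply Lemma A.1 with $Z=(X,Y)$, $W=Y$ and constant $O$. Then $a_i\le\iota$ and $\sum_ia_i\le R$. We may assume that
$$\sum_i\rho_ia_i\le e^{-\Lambda}.\tag{4}$$
Under hypothesis 1 this is immediate. Under hypothesis 2, average the law of $(X,X',Y)$ over all cyclic shifts. The result is again a $k$-word attack. Its Bayes error is no smaller, because Bayes error is concave in the joint law and invariant under shifts. The averaged attack has $\rho_i\le k/n$, which gives (4).

Write $\pi=\pi_\emptyset$ and $E_s=\{t:\mathrm{TV}(\pi(t),\pi_s(t))>\eta\}$. By (3) and Markov's inequality,
$$P_T(E_s)\le\frac1{2\eta^2}\sum_{i\in s}a_i.\tag{5}$$
Let $G$ be the event of Lemma A.2 for $A=X$ and $U=T$. Then $\Pr[G^c]\le(R+1/e)/L$. Call two feature vectors *far* if their posteriors $\pi$ are more than $2\eta$ apart in total variation.

**Step 2: Posterior resampling.** Let $V=(X',T')$. Draw $(X^\circ,Y^\circ,T^\circ)$ as a conditionally independent copy of $(X,Y,T)$ given $V$. Define $S^\circ=\{i:X_i^\circ\ne X_i'\}$, and let $G^\circ$ be the event $G$ for the copy. Put $D=S\cup S^\circ$. Then $T$ and $T^\circ$ agree outside $D$, and $\Pr[i\in D]\le2\rho_i$.

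We check that $D-X-T$ is a Markov chain. Given $X'$, the vector $T'$ is independent of $X$. Hence the law of $X^\circ$ given $(X,Y,T,V)$ depends only on $X'$. It follows that the law of $T$ given $(X,X',X^\circ)$ is still $\bigotimes_iK_i(\cdot\mid X_i)$. Since $D$ is a function of $(X,X',X^\circ)$, the claim follows.

Lemma A.2, (4) and (5) now give
$$\Pr[G,\ T\in E_D]\le e^L\cdot\frac{2e^{-\Lambda}}{2\eta^2}=\Lambda^{-3}.$$
By symmetry, the same bound holds for $\Pr[G^\circ,\ T^\circ\in E_D]$. Since $\pi_D(T)=\pi_D(T^\circ)$, the two vectors can be far only if one of them lies in $E_D$. Therefore
$$\Pr[G,\ G^\circ,\ T\text{ and }T^\circ\text{ are far}]\le2\Lambda^{-3}\le\Lambda^{-2}.\tag{6}$$

**Step 3: Conditioning the copy.** Let $\alpha(V)=\Pr[G\mid V]$, and let $b(V)$ be the conditional probability of the event in (6). Conditional independence gives $b(V)\le\alpha(V)^2$.

Using fresh randomness, draw $T^*$ from the law of $T$ given $V$ and $G$. If $\alpha(V)=0$, choose $T^*$ arbitrarily. With the convention $0/0=0$,
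$$\Pr[G,\ T\text{ and }T^*\text{ are far}]=\mathbb E\,\frac{b(V)}{\alpha(V)}\le\mathbb E\sqrt{b(V)}\le\frac1\Lambda,$$
where the last step uses Jensen's inequality and (6). Consequently,
$$\Pr[T\text{ and }T^*\text{ are far}]\le\frac{R+1/e}{L}+\frac1\Lambda.\tag{7}$$

A classifier that sees only $X'$ can draw $T'$ from the encoder and then draw $T^*$. This produces the same joint law of $(Y,T^*)$ as our coupling.

**Step 4: A stable decision.** For a probability vector $z$, let $\sigma_y(z)=e^{\Lambda z_y}/\sum_je^{\Lambda z_j}$. The classifier outputs a label drawn from $\sigma(\pi(T^*))$.

We need two properties of $\sigma$. First,
$$\langle\sigma(z),z\rangle+\frac{H(\sigma(z))}\Lambda=\frac1\Lambda\log\sum_je^{\Lambda z_j}\ge\max_jz_j.$$
Thus $\mathbb E\,\sigma_Y(\pi(T))\ge1-\mathrm{err}(T)-(\log q)/\Lambda$.

Second, $\|\nabla\sigma_y\|_1=2\Lambda\sigma_y(1-\sigma_y)\le\Lambda/2$, and $\|z-z'\|_\infty\le\mathrm{TV}(z,z')$. So if $T$ and $T^*$ are not far, $\sigma_Y(\pi(T))$ and $\sigma_Y(\pi(T^*))$ differ by at most $\Lambda\eta=1/\Lambda$.

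Combining these properties with (7), the error of the classifier is at most
$$\mathrm{err}(T)+\frac{R+1/e}{L}+\frac{\log q+2}{\Lambda}\le\mathrm{err}(T)+\frac{R+\log q+3}{L}.$$
Step 1 completes the proof. ∎

### A.3 Proof of Theorem 3.2

Let $B$ be the coin defining $\bar X$, with $B=1$ for benign data. Apply Lemma A.1 to $\bar T$ with $Z=(B,Y,\bar X)$, $W=B$ and $O=Y$. Call the resulting weights $\bar a_i$. They satisfy
$$\bar a_i\le\bar\iota,\qquad \sum_i\bar a_i\le I(B;\bar T)+I(Y,\bar X;\bar T\mid B)\le\log2+\frac{R+R'}2.\tag{8}$$

**Lemma A.3.** *Let $P$ and $P'$ be the laws of $U=(Y,T)$ and $U'=(Y,T')$. If $\sum_i\rho_i\bar a_i\le\Lambda^2e^{-\Lambda}$, then $\mathrm{TV}(P,P')\le\Delta$.*

*Proof.* Define
$$f_s(y,t)=\Pr[B=1\mid Y=y,\ \bar T_{s^c}=t_{s^c}].$$
Then $f=f_\emptyset$ is the density $dP/d(P+P')$. Let $E_s=\{|f-f_s|>\eta\}$. Since $(Y,\bar T)$ has law $(P+P')/2$, Eq. (3) and Markov's inequality give
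$$P(E_s)+P'(E_s)\le\eta^{-2}\sum_{i\in s}\bar a_i.$$

The Markov chain $(S,Y)-X-T$ gives $I(S;U)=I(S;Y)+I(S;T\mid Y)\le\log q+R$. Likewise $I(S;U')\le\log q+R'$. Apply Lemma A.2 with $D=A=S$, once to $U$ and once to $U'$. Since $e^L\eta^{-2}\Lambda^2e^{-\Lambda}=1/\Lambda$, we get
$$\Pr[U\in E_S]+\Pr[U'\in E_S]\le\frac{R+R'+2\log q+2/e}{L}+\frac1\Lambda.\tag{9}$$
Our coupling ensures that $f_S(U)=f_S(U')$. Outside the two events in (9), we therefore have $|f(U)-f(U')|\le2\eta$.

Let $\psi(z)$ be $\frac12+\frac\Lambda2(z-\frac12)$ clipped to $[0,1]$. Writing $d=|z-\frac12|$, we have
$$\big(\mathbf 1\{z>\tfrac12\}-\psi(z)\big)(2z-1)=d\,(1-\Lambda d)_+\le\frac1{4\Lambda}.$$
Set $z=f$ and integrate against $P+P'$, which has mass two. Because $dP-dP'=(2f-1)\,d(P+P')$, this yields
$$\mathrm{TV}(P,P')\le\frac1{2\Lambda}+\mathbb E\big[\psi(f(U))-\psi(f(U'))\big].$$
The function $\psi$ is $(\Lambda/2)$-Lipschitz and takes values in $[0,1]$. The expectation is thus at most $\Lambda\eta=1/\Lambda$ plus the right side of (9). The lemma follows from $L\le\Lambda$ and $2/e+5/2<4$. ∎

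**Part (a).** By (8), $\sum_i\rho_i\bar a_i\le k\bar\iota\le e^{-\Lambda}$. Lemma A.3 applies, and the difference between the two accuracies is at most $\mathrm{TV}(P,P')$.

**Part (b).** We use the following theorem of Alhejji & Smith (2020). If two laws of a pair $(Y,T)$ on finite alphabets are within total variation $d\le1-1/q$, where $Y$ has $q$ possible values, then their conditional entropies $H(Y\mid T)$ differ by at most $\Phi_q(d)$.

The conclusion is trivial for larger $d$. It also extends to standard Borel feature spaces. Indeed, a common finite quantization does not increase total variation, and the conditional entropies converge along refining finite partitions that generate the $\sigma$-field.

If $R+R'\ge\Lambda$, then $\Phi_q(\Delta)=\log q$ and there is nothing to prove. Otherwise, let $N=\{i:\rho_i>\Lambda e^{-\Lambda}\}$ be the set of frequently attacked positions. Then $|N|\le ke^\Lambda/\Lambda$, so $|N|\max\{\iota,\iota'\}\le1/\Lambda$. By Lemma A.1, both
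$$I(Y;T)-I(Y;T_{N^c})\quad\text{and}\quad I(Y;T')-I(Y;T'_{N^c})$$
lie in $[0,1/\Lambda]$. Deleting the positions in $N$ therefore changes the information gap by at most $1/\Lambda$.

The shortened sentences have total informations at most $R$ and $R'$. By (8), their weights $\bar a_i$ sum to at most $\log2+\Lambda/2\le\Lambda$. Every remaining position has $\rho_i\le\Lambda e^{-\Lambda}$, so Lemma A.3 applies to the shortened sentences. The continuity theorem bounds their information gap by $\Phi_q(\Delta)$. ∎

### A.4 Proof of Theorem 4.1

**Information.** Mutual information is at most the average divergence from any fixed reference law. For the Gaussian encoder, the reference $\mathcal N(0,I)$ gives
$$I(X_i;T_i)\le\Pr[C_i\ne0]\,\frac{\mu^2}{2k}=\frac{pA_m}{mk}.$$
For the deterministic encoder, the inequalities $h(x)\le x\log(e/x)$ and $p\log(e/p)\le1$ give
$$I(X_i;T_i)=H(C_i)\le h(p/m)+\frac pm\log q\le\frac{p\log m+\log(eq)}m.$$
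The same computations apply to $X'$ with $p'$ in place of $p$, and to $\bar X$ with $(p+p')/2$. All the information bounds follow.

**Accuracy.** For a block $j$ and a nonzero style $c$, let
$$N_{j,c}=k^{-1/2}\sum_{i\in j}\langle T_i,e_c\rangle.$$
Given the sentence, this is Gaussian with variance one. Its mean is $\mu$ if block $j$ has style $c$, and zero otherwise.

Put $u=\sqrt{2\log\log m}$ and $\tau=\mu-u$, so that $\tau^2\ge2\log(qm)+u^2$. The head outputs the least $c$ for which some $N_{j,c}$ exceeds $\tau$, and outputs $0$ if there is none. By the Gaussian tail bound, it returns the style of block $J$ except with probability at most
$$qm\,e^{-\tau^2/2}+e^{-u^2/2}\le2/\log m.$$
With the deterministic encoder, that style can be read without error. The style is $Y$ before the attack and $Y'$ after it. Since $\Pr[Y'\ne Y]=p+p'$, the two error bounds follow.

**Information gap.** Suppose that $p'=0$ and $p\le1-1/q$. All adversarial styles are zero, so $I(Y;T')=0$. Also $H(Y)=\Phi_q(p)$, and Fano's inequality gives $H(Y\mid T)\le\Phi_q(\xi)$.

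**Robust error.** Consider the attack that sets every style on $J$ to zero and subtracts $Y$ from the meaning of the first word of $J$. It changes at most $k$ words. Whatever $Y$ is, the result is uniform over sentences with zero styles and meanings summing to zero. It is therefore independent of $Y$. Every classifier errs with probability at least $1-\max_y\Pr[Y=y]=p$. ∎

### A.5 Proof of Corollary 4.2

**Part (a).** The upper bounds follow from Theorems 3.1 and 3.2, because $\ell(\Lambda)/\Lambda\to1$ and $\Phi_q$ is continuous. In the first row we also use $\mathrm{err}^*_k\le1-1/q$, which uniform guessing achieves.

For the lower bounds, apply Theorem 4.1 with $m=\lceil\Lambda^2e^\Lambda\rceil$. Then $A_m$ and $\log m$ are both $(1+o(1))\Lambda$, and $\xi\to0$. For fixed $p+p'<r$, all the constraints hold for large $\Lambda$, even with the localized sums.

For the second row, let $p+p'$ increase to $\min\{r,1\}$. For the other two, take $p'=0$ and let $p$ increase to $\min\{r,1-1/q\}$.

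**Part (b).** Choose $\Lambda\ge22$ with $\ell(\Lambda)=(R_0+\log q+3)/\delta$. Then $\Lambda=(1+o(1))R_0/\delta$, and Theorem 3.1 under hypothesis 2 gives $\rho^*(R_0)\ge e^{-\Lambda}/R_0$.

Conversely, fix $p\in(\delta,1-1/q]$ and $p'=0$. Let $m$ be the largest integer with $pA_m\le R_0$, so that $\log m=(1+o(1))R_0/p$. For large $R_0$, Theorem 4.1 gives a shift-invariant example with $k/n=1/m$ and excess error at least $p-2/\log m>\delta$. Hence $\rho^*(R_0)\le1/m$. Letting $p$ decrease to $\delta$ completes the proof. ∎

### A.6 Proof of Theorem 4.3

Here $Y$ is uniform and $Y'=1-Y$. Each $M_i$ is uniform and independent of $(Y,J)$. Each of $C_i$ and $C_i'$ is Bernoulli with parameter $1/(2n)$. Thus $X_i$ and $X_i'$ have the same law, and $R_{\rm loc}=R'_{\rm loc}$ for every encoder.

**Part (a).** Let $\theta_i$ be the total variation distance between $K_i(\cdot\mid(0,0))$ and $K_i(\cdot\mid(1,0))$. Each of these laws is at distance $\theta_i/2$ from their average. Pinsker's inequality gives
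$$I(X_i;T_i)\ge I(M_i;T_i\mid C_i)\ge\Pr[C_i=0]\,\frac{\theta_i^2}2\ge\frac{\theta_i^2}3.$$
Hence $\sum_i\theta_i^2\le(n-1)/4$. By the arithmetic-geometric mean inequality, the product of any $n-1$ of the $\theta_i$ is at most $2^{1-n}$.

Let $Q_{y,c}$ be the law of the features when the style vector is $c$ and the meanings are uniform with parity $y$. Expanding the product shows that
$$Q_{0,c}-Q_{1,c}=2^{1-n}\bigotimes_{i=1}^n\big(K_i(\cdot\mid(0,c_i))-K_i(\cdot\mid(1,c_i))\big).$$
The variation norm is multiplicative on products of signed measures, and equals $2\,\mathrm{TV}$ on a difference of probability measures. So $\mathrm{TV}(Q_{0,c},Q_{1,c})$ is the product of the $n$ coordinate distances. If $c$ has at most one nonzero entry, this product is at most $2^{1-n}$.

The pair $(1-Y,C')$ has the same law as $(Y,C)$. Therefore
$$\mathrm{acc}'(g)=\mathbb E\,Q_{Y,C'}[g=Y]\le\mathbb E\,Q_{1-Y,C'}[g=Y]+2^{1-n}=1-\mathrm{acc}(g)+2^{1-n}.$$

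**Part (b).** The deterministic encoder has $I(Y;T)=\log2$ and localized information
$$R_1=n\,h\big(1/(2n)\big)\le\tfrac12\log(2en).$$
An encoder that scores at least as well in Eq. (1) satisfies
$$H(Y\mid T)+n\beta R_{\rm loc}\le n\beta R_1.$$
Thus $R_{\rm loc}\le R_1$ and $H(Y\mid T)\le n\beta R_1$. Since $\min\{x,1-x\}\le h(x)$, its Bayes error is at most $n\beta R_1$. Finally, $\frac12\log(2en)\le(n-1)/12$ for $n\ge40$, so part (a) gives the bound on adversarial accuracy. ∎
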